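\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\aset}{\mathcal{R}^{\mathrm{act}}}
\newcommand{\lmWE}{\lambda^{\mathrm{WE}}}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Wardrop equilibrium for varying demand:\\ nonlinear costs and generic free-flow times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
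For routing games with one origin-destination (OD) pair and affine costs, Verbree and Cherukuri showed that the directions in which the Wardrop equilibria move with the demand are the solutions of a variational inequality (VI). The first part of this paper extends their theorem to $k$ OD pairs and non-decreasing edge costs of class $C^{k,1}$, whose slopes may vanish. For almost all free-flow times on the non-affine edges, the linearized VI gives exactly the set of directions, at every demand vector simultaneously. The smoothness is sharp: with costs that are $C^{k,\alpha}$ for all $\alpha<1$, directions can fail to exist for a set of free-flow times of positive measure. The second part counts breakpoints for one OD pair, strictly increasing unbounded costs, and independent free-flow times in $[0,1]$ with densities at most $\phi$. Continuity of the costs suffices to make the breakpoints almost surely locally finite. For affine costs on networks with $N$ vertices and $q$ edges, their largest possible expected number is $q^2N^2\phi$ up to a factor $O(\log q)$, provided that $N\le q\le N^2$ and $\phi\le 2^{cN}$ for an absolute constant $c>0$.
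\end{abstract}

\section{Introduction}

Traffic demand changes from hour to hour, and a planner who knows the Wardrop equilibrium (WE) at one demand wants to know where it goes next. Verbree and Cherukuri~\cite{VC} answer this question for one origin-destination (OD) pair and affine costs. The demand axis splits at finitely many breakpoints, and at every demand the directions in which the set of WE can move are exactly the solutions of a linear variational inequality (VI). They leave more general costs and several OD pairs for future work.

Neither half of this description holds for all nonlinear costs. Where slopes vanish, the VI can have solutions that the equilibrium does not follow, and the equilibrium may have no direction at all. There can also be infinitely many breakpoints. We study to what extent a perturbation of the free-flow times alone restores the description. We find the smoothness of the costs that is needed to recover the VI, and we bound the number of breakpoints for one OD pair.

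\subsection*{Literature review}

Directional derivatives of traffic equilibria are computed from a linearized equilibrium problem in~\cite{QM,PR,P04,Lu}. To yield the derivative of the edge flows, these results need a nondegeneracy condition at the demand in question, such as positivity of the slopes. Without one, edge flows can fail to be directionally differentiable even for strictly increasing costs~\cite{JP}. In~\cite[Theorem 3.2 and Remark 3.5]{CDS2}, smoothness is obtained along demand curves with a constant active set, when slopes are positive or the edges of zero slope contain no cycle. The recent work~\cite{WSW} proves differentiability of the price of anarchy outside a null set of demands, and gives smooth costs for which the used set switches on a Cantor set. Closest to our first part is~\cite[Proposition 4.10]{VC}, which needs no nondegeneracy or uniqueness but is confined to affine costs.

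Second-order conditions are known to hold generically for an individual optimization problem~\cite{SR}. The exceptional set in such a statement depends on the demand, whereas we need one null set that serves all demands. For this we adapt the sharp form of Sard's theorem due to Norton~\cite{No} and Bates~\cite{Ba}. Our counterexample follows the tradition of Whitney~\cite{Wh} and borrows the use of sums of Cantor sets from Grinberg~\cite{Gr}.

For affine costs the number of breakpoints is finite~\cite{CDS1}. It can be exponential, and it governs the time needed to compute all equilibria~\cite{KW}. In experiments on road networks the number of supports is small~\cite{GHKK}. We count breakpoints in the framework of smoothed analysis~\cite{ST}, with the perturbation model and the threshold technique of~\cite{BV}. The nearest result in that model is the bound $O(qN\phi)$ on the number of steps of the successive shortest path algorithm for linear costs with capacities~\cite{BCMRR}.

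\subsection*{Statement of contributions}

The first part concerns the directions of increase, for $k$ OD pairs.
\begin{enumerate}
\item Our main result (Theorem~\ref{thm:main}) covers non-decreasing edge costs of class $C^{k,1}$. For almost all free-flow times on the non-affine edges, the directions of increase are the solutions of the linearized VI, at every demand and every WE. If all edges are affine there is no exceptional set, so~\cite[Proposition 4.10]{VC} is a special case.
\item The exceptional set cannot be removed, even for polynomials (Example~\ref{ex:three}), and $C^{k,1}$ cannot be weakened to $C^{k,\alpha}$ with $\alpha<1$ (Proposition~\ref{prop:sharp}). Thus the smoothness needed to cover all networks is determined by the number of OD pairs.
\end{enumerate}
The second part concerns breakpoints. It assumes one OD pair, strictly increasing unbounded continuous costs, and independent free-flow times in $[0,1]$ with densities at most $\phi$.
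\begin{enumerate}
\item The expected number of breakpoints with WE-cost at most $\Lambda$ is at most $q\phi\Lambda$. For affine costs the expected number over all demands is $O(q^2N^2\phi\log q)$, whatever the positive slopes are (Theorem~\ref{thm:upper}).
\item For $N\le q\le N^2$ and $\phi\le2^{cN}$, there are affine games with $\Omega(q^2N^2\phi)$ breakpoints in expectation. In this range, we determine the worst case up to a constant factor when the WE-cost is capped at $\Lambda\in[N,Ne^{qN}]$ (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection*{Notation}

We write $[k]:=\{1,\dots,k\}$ and $a^+:=\max\{a,0\}$. A function is $C^{k,\alpha}$ if its $k$-th derivative exists and is locally H\"older continuous with exponent $\alpha\in(0,1]$. Null sets refer to Lebesgue measure. For a vector $\rho$, the number $\osc\rho$ is the difference between its largest and smallest entries.

\section{Model and problem statement}

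Consider a directed graph with $N$ vertices and $q$ edges, where parallel edges are allowed. Each OD pair $i\in[k]$ has a nonempty set $\PP_i$ of simple paths from its origin to its destination, and $\PP$ is the disjoint union of these sets. For $f\in\R^\PP$ let $(\Sigma f)_i:=\sum_{p\in\PP_i}f_p$ and $(Bf)_e:=\sum_{p\ni e}f_p$. The feasible flows for a demand $D\in\R^k_{\ge0}$ are
\[
\FF_D:=\{f\ge0\mid\Sigma f=D\},
\]
and $x=Bf$ is the \emph{edge flow} of $f$. Edge $e$ has cost
\[
C_e(x_e)=\beta_e+\ell_e(x_e),
\]
where $\beta_e\ge0$ is the \emph{free-flow time} and $\ell_e$ is continuous and non-decreasing on $\R_{\ge0}$, with $\ell_e(0)=0$. We call $e$ \emph{affine} if $\ell_e(x)=\alpha_ex$, and \emph{constant} if moreover $\alpha_e=0$. The vector $C(f)$ collects the path costs $C_p(f):=\sum_{e\in p}C_e(x_e)$.

\begin{definition}[Wardrop equilibrium]
A flow $f\in\FF_D$ is a WE if, for each $i$, every $p\in\PP_i$ with $f_p>0$ has the least cost in $\PP_i$. The set of WE is $\WW_D$.
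\end{definition}

By~\cite{BMW}, $\WW_D$ is the set of minimizers over $\FF_D$ of $\Phi(Bf)$, where $\Phi(x):=\sum_e\int_0^{x_e}C_e$. It is therefore nonempty and convex. If $x$ and $x'$ both minimize $\Phi$ over some convex set, each convex summand of $\Phi$ is affine on the segment between them. Hence
\begin{equation}\label{eq:unique}
\ell_e\text{ is constant between }x_e\text{ and }x'_e,\quad\text{for every }e.
\end{equation}
In particular, all WE at $D$ have the same path costs. The \emph{active set} $\aset_D$ consists of the paths with the least cost in their OD pair. If the costs are $C^1$, then~\eqref{eq:unique} shows that all WE at $D$ also have the same slopes $\ell'_e(x_e)$. The Jacobian of $C$ at a WE,
\[
A_D:=B^\top\operatorname{diag}\bigl(\ell_e'(x_e)\bigr)B,
\]
thus depends only on $D$. Section~\ref{sec:dir} asks when $A_D$ determines the motion of $\WW_D$. Section~\ref{sec:break} asks how often $\aset_D$ changes.

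\section{Preliminaries}

\begin{definition}[Linear VI]
For a convex set $\MM$ and a square matrix $A$, the set $\SOL(\MM,A)$ consists of the $g\in\MM$ such that $(Ag)^\top(g'-g)\ge0$ for all $g'\in\MM$.
\end{definition}

We use Hoffman's bound~\cite{Ho}: the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation, and the constant depends only on the constraint matrix. The next three lemmas are versions of known facts, proved here in the form we need. The first is a proximity argument as in~\cite{CGST,HS}.

\begin{lemma}[Proximity of minimizers]\label{lem:prox}
For each real matrix $R$ there is a constant $\kappa$ with the following property. Let $F(v)=\sum_jF_j(v_j)$ with convex $F_j:\R_{\ge0}\to\R$, and let $X(u)$ be the set of minimizers of $F$ over $\{v\ge0\mid Rv=u\}$. If $v\in X(u)$ and $X(u')\ne\emptyset$, then some $v'\in X(u')$ satisfies $\|v'-v\|\le\kappa\|u'-u\|$.
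\end{lemma}
\begin{proof}
Take $w\in X(u')$ and a closed orthant $O$ containing $w-v$. The polyhedron $\{a\in O\mid Ra=u'-u\}$ is pointed. Its vertices are basic solutions, so their norm is at most $\kappa\|u'-u\|$ with $\kappa$ depending only on $R$. Hence $w-v=a+b$ with $a,b\in O$, $\|a\|\le\kappa\|u'-u\|$ and $Rb=0$. The points $v+a$ and $v+b$ lie coordinatewise between $v$ and $w$, and convexity in each coordinate gives $F(v+a)+F(v+b)\le F(v)+F(w)$. Since $F(v+b)\ge F(v)$, we get $v+a\in X(u')$.
\end{proof}

Applied to $v=(f,x)$ with the constraints $\Sigma f=D$ and $Bf=x$, the lemma gives
\begin{equation}\label{eq:lip}
\dist(f,\WW_T)\le\kappa\|T-D\|\quad\text{for all }f\in\WW_D\text{ and }T\in\R^k_{\ge0}.
\end{equation}
The second lemma is the density argument of~\cite{No,Ba}.

\begin{lemma}[Flat maps have null image]\label{lem:null}
Let $s\ge2$, let $U\subset\R^s$ be bounded, and let $\Psi:U\to\R$ satisfy $|\Psi(u)-\Psi(u')|\le c\|u-u'\|^s$. Then $\Psi(U)$ is null.
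\end{lemma}
\begin{proof}
Extending $\Psi$ by continuity, we may take $U$ compact. Covering by cubes shows that null subsets of $U$ have null image, so it suffices to treat the Lebesgue density points of $U$. Fix an integer $P$ and a density point $u$. If $u'\in U$ is close enough to $u$, the points dividing $[u,u']$ into $P$ equal parts each lie within $\|u-u'\|/P$ of $U$. Passing through these nearby points of $U$ gives
\[
|\Psi(u)-\Psi(u')|\le c\,3^sP^{1-s}\|u-u'\|^s.
\]
Let $U_r$ be the set of $u\in U$ for which this holds whenever $\|u-u'\|<r$. Covering $U_r$ by a fine grid of cubes shows that $\Psi(U_r)$ has outer measure $O(P^{1-s})$, uniformly in $r$. As $r\downarrow0$, the sets $U_r$ increase and cover all density points. Now let $P\to\infty$.
\end{proof}

The third is a variant of a lemma of Goemans, reported in~\cite{Ra}.

\begin{lemma}[Scales of subset sums]\label{lem:sums}
For $y\in\R^N$, the nonzero numbers $|\sum_{v\in S}y_v|$ with $S\subseteq[N]$ are covered by fewer than $2N$ intervals of the form $[a/(5N),a]$.
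\end{lemma}
\begin{proof}
Let $K=5N$. If the greedy cover needs $2N$ intervals, there are positive numbers $z_i=y^\top\epsilon^i$, $i\in[2N]$, with $\epsilon^i\in\{0,\pm1\}^N$ and $z_{i+1}<z_i/K$. The $K^{2N}$ sums $\sum_ia_iz_i$ with $a_i\in\{0,\dots,K-1\}$ are distinct, hence so are the integer vectors $\sum_ia_i\epsilon^i$. But there are at most $(4NK)^N<K^{2N}$ such vectors.
\end{proof}

\section{Evolution of WE: Directions of increase for nonlinear costs}\label{sec:dir}

All costs in this section are $C^1$. We begin with what can go wrong.

\begin{example}[A VI with too many solutions]\label{ex:three}
Take three parallel edges with costs $x$, $1+x^2$ and $1+4x^2$. For $\tau\ge0$ the flow $(1+\tau,\sqrt\tau,\sqrt\tau/2)$ is the unique WE for its demand. Thus at $D=1$ the WE moves in the direction $(0,\frac23,\frac13)$. The matrix $A_1=\operatorname{diag}(1,0,0)$ does not distinguish the last two edges, and the linearized VI is solved by every $(0,a,1-a)$ with $a\in[0,1]$. The failure is caused by the tie between the two free-flow times.
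\end{example}

A vector $\Delta\in\R^k$ is \emph{admissible} at $D$ if $\Delta_i\ge0$ whenever $D_i=0$. It describes the change of the demand, and may have negative entries.

\begin{definition}[Directions of increase and of feasibility]
For $f\in\WW_D$ and admissible $\Delta$, let
\begin{align*}
\Gamma_D(f,\Delta)&:=\{f^\delta\mid\dist(f+\epsilon f^\delta,\WW_{D+\epsilon\Delta})=o(\epsilon)\text{ as }\epsilon\downarrow0\},\\
\MM_D(f,\Delta)&:=\{f^\delta\mid\Sigma f^\delta=\Delta,\ \ f^\delta_p\ge0\text{ if }f_p=0,\ \ f^\delta_p=0\text{ if }p\notin\aset_D\}.
\end{align*}
Their unions over $f\in\WW_D$ are denoted $\Gamma_D(\Delta)$ and $\MM_D(\Delta)$.
\end{definition}

By convexity, some $f^*\in\WW_D$ has a support containing that of every WE, and then $\MM_D(\Delta)=\MM_D(f^*,\Delta)$. For affine costs the graph of $D\mapsto\WW_D$ is a finite union of polyhedra, so that $f^\delta\in\Gamma_D(f,\Delta)$ if and only if $f+\epsilon f^\delta\in\WW_{D+\epsilon\Delta}$ for all small $\epsilon$. For affine costs and $k=\Delta=1$, the two unions are therefore the sets $\Gamma_D$ and $\MM_D$ of~\cite{VC}.

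\subsection{Characterizing $\Gamma_D(\Delta)$}

\begin{theorem}[One VI at every demand]\label{thm:main}
Let the path sets of $k$ OD pairs, non-decreasing functions $\ell_e$ of class $C^{k,1}$, and the free-flow times of the affine edges be given. For almost every choice of the free-flow times of the non-affine edges, we have
\begin{equation}\label{eq:main}
\Gamma_D(f,\Delta)=\SOL\bigl(\MM_D(f,\Delta),A_D\bigr)\neq\emptyset,
\qquad
\Gamma_D(\Delta)=\SOL\bigl(\MM_D(\Delta),A_D\bigr)
\end{equation}
for all $D\in\R^k_{\ge0}$, all admissible $\Delta$ and all $f\in\WW_D$. Furthermore:
\begin{enumerate}
\item if all edges are affine, there is no exception;
\item if each $\ell_e$ is a polynomial or a convex $C^1$ function (not necessarily $C^{k,1}$), the conclusion holds outside finitely many hyperplanes.
\end{enumerate}
\end{theorem}

The proof has two intermediate steps. Call $D$ \emph{degenerate} if there is a $z\in\R^\PP$, with $\Sigma z=0$ and support in $\aset_D$, such that $Bz$ vanishes on all edges with positive slope at WE but not on all non-affine edges. The first step shows that degeneracy is the only obstacle. Its opening is the classical linearization of~\cite{QM,P04}, and Hoffman's bound deals with non-uniqueness.

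\begin{lemma}[Nondegenerate demands]\label{lem:nondeg}
If the costs are $C^1$ and $D$ is not degenerate, then~\eqref{eq:main} holds for all admissible $\Delta$ and all $f\in\WW_D$.
\end{lemma}
\begin{proof}
Write $A=A_D$ and $\MM=\MM_D(f,\Delta)$.

\emph{Step 1: limits solve the VI.} Suppose that $f^\epsilon\in\WW_{D+\epsilon\Delta}$ and $(f^\epsilon-f)/\epsilon\to g$ along a sequence $\epsilon\downarrow0$. Then $C(f^\epsilon)=C(f)+\epsilon Ag+o(\epsilon)$. Paths outside $\aset_D$ remain inactive for small $\epsilon$, so $f^\epsilon$ vanishes on them and $g\in\MM$. Let $\nu_i$ be the minimum of $(Ag)_p$ over $p\in\PP_i\cap\aset_D$. If $p\in\PP_i$ has $f_p>0$ or $g_p>0$, then $f^\epsilon_p>0$ for small $\epsilon$, and the WE condition gives $(Ag)_p=\nu_i$. For $g'\in\MM$ we obtain
\[
(Ag)^\top(g'-g)=\sum_i\sum_{p\in\PP_i\cap\aset_D}\bigl((Ag)_p-\nu_i\bigr)(g'_p-g_p)\ge0,
\]
because a nonzero term has $f_p=g_p=0\le g'_p$. Thus $g\in\SOL(\MM,A)$. This proves $\Gamma_D(f,\Delta)\subseteq\SOL(\MM,A)$. By~\eqref{eq:lip}, every sequence $\epsilon\downarrow0$ has a subsequence along which such $f^\epsilon$ and $g$ exist. In particular $\SOL(\MM,A)\ne\emptyset$.

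\emph{Step 2: solutions are directions.} Let $f^\delta\in\SOL(\MM,A)$. Take any sequence $\epsilon\downarrow0$ and pass to a subsequence with $f^\epsilon$ and $g$ as in Step 1. Adding the two variational inequalities gives $z^\top Az\le0$ for $z=f^\delta-g$, so $Bz$ vanishes on the edges of positive slope. Since $D$ is not degenerate, $Bz$ is supported on constant edges.

Let $X_\epsilon$ be the set of flows in $\FF_{D+\epsilon\Delta}$ that vanish outside $\aset_D$ and have the same edge flow as $f^\epsilon$ on all non-constant edges. For small $\epsilon$ it contains $f^\epsilon$. Each $f'\in X_\epsilon$ satisfies
\[
\Phi(Bf')-\Phi(Bf^\epsilon)=C(f)^\top(f'-f^\epsilon)=0,
\]
as active paths of one OD pair have equal cost. Hence $X_\epsilon\subseteq\WW_{D+\epsilon\Delta}$. For small $\epsilon$, the point $f+\epsilon f^\delta=f^\epsilon+\epsilon z+o(\epsilon)$ is nonnegative and violates the remaining constraints of $X_\epsilon$ by $o(\epsilon)$. Hoffman's bound puts it within $o(\epsilon)$ of $X_\epsilon$. The original sequence was arbitrary, so $f^\delta\in\Gamma_D(f,\Delta)$.

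\emph{Step 3: the union.} The case $f=f^*$ gives $\SOL(\MM_D(\Delta),A)\subseteq\Gamma_D(\Delta)$. Conversely, take $g\in\Gamma_D(f,\Delta)$ and $g^*\in\Gamma_D(f^*,\Delta)$. Both $Ag$ and $Ag^*$ equal the directional derivative of the WE path costs, so they coincide. As $A$ is symmetric, $(Ag)^\top(g'-g)=(Ag^*)^\top(g'-g^*)\ge0$ for all $g'\in\MM_D(\Delta)$. Since $g\in\MM_D(\Delta)$, the proof is complete.
\end{proof}

The second step shows that degeneracy is rare. A degenerate demand makes a combination of free-flow times equal to a critical value of a function of up to $q$ edge flows. A direct use of Sard's theorem would ask for up to $q$ derivatives. Lemma~\ref{lem:prox} reduces the number of variables to $k+1$.

\begin{lemma}[Degeneracy is exceptional]\label{lem:generic}
Under the hypotheses of Theorem~\ref{thm:main}, the free-flow times of the non-affine edges for which some demand is degenerate form a null set.
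\end{lemma}
\begin{proof}
Degeneracy depends only on the active set and on the set of edges with zero slope. We can therefore take the vector $y=Bz$ from a fixed finite list. At a degenerate demand, $z^\top C(f)=0$ for each WE $f$, so that $x=Bf$ satisfies
\begin{equation}\label{eq:crit}
\ell_j'(x_j)=0\ \text{ whenever }y_j\ne0,\qquad \sum_jy_j\beta_j=-\sum_jy_j\ell_j(x_j).
\end{equation}
Fix $y$ and a non-affine edge $e$ with $y_e\ne0$. The pairs $(\beta,f)$ such that $f$ is a WE satisfying~\eqref{eq:crit} form a closed set, whose projection to $\beta$ is measurable. By Fubini's theorem we may fix all $\beta_j$ with $j\ne e$, and show that the remaining pairs $(\beta_e,f)$ give a null set of values $\beta_e$.

Let $V_j$ be the countable set of values that $\ell_j$ takes at isolated zeros of $\ell_j'$. Split the pairs into countably many classes so that within a class $f$ is bounded and, for each $j$ with $y_j\ne0$, the value $\ell_j(x_j)$ is either fixed or always outside $V_j$. In the latter case $x_j$ is a non-isolated zero of $\ell_j'$. By Rolle's theorem the first $k$ derivatives of $\ell_j$ vanish there, and Taylor's theorem gives
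\begin{equation}\label{eq:flat}
|\ell_j(t)-\ell_j(x_j)|\le c\,|t-x_j|^{k+1}
\end{equation}
for $t$ in a bounded set, with $c$ uniform over the class.

To a pair $(\beta_e,f)$ assign $u=(\Sigma f,x_e)\in\R^{k+1}$. The flow $f$ minimizes $\Phi(Bf)$ among all flows with this value of $u$, and this constrained problem has the same minimizers for every $\beta_e$. Let $(\beta_e',f')$ be a second pair in the class, with associated $u'$ and $x'$. By Lemma~\ref{lem:prox}, the constrained problem for $u'$ has an optimal edge flow $x''$ with $\|x''-x\|\le\kappa\|u'-u\|$. By~\eqref{eq:unique}, $\ell_j(x''_j)=\ell_j(x'_j)$ for all $j$. Now~\eqref{eq:crit} and~\eqref{eq:flat} give
\[
|y_e|\,|\beta_e-\beta_e'|\le\sum_j|y_j|\,|\ell_j(x_j'')-\ell_j(x_j)|\le c'\|u-u'\|^{k+1}.
\]
So on each class $\beta_e$ is a function of $u$, and Lemma~\ref{lem:null} with $s=k+1$ shows that its image is null.
\end{proof}

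\begin{proof}[Proof of Theorem~\ref{thm:main}]
The main claim follows from Lemmas~\ref{lem:nondeg} and~\ref{lem:generic}. If all edges are affine, no demand is degenerate. A polynomial or a convex $C^1$ function has finitely many critical values. In that case~\eqref{eq:crit} confines $y^\top\beta$ to a finite set, for one of finitely many vectors $y$, each of which is nonzero on some non-affine edge.
\end{proof}

\subsection{Sharpness of the smoothness assumption}

\begin{proposition}[Failure below $C^{k,1}$]\label{prop:sharp}
For every $k\ge1$ there is a network with $k$ OD pairs and strictly increasing functions $\ell_e$, of class $C^{k,\alpha}$ for all $\alpha<1$, with the following property. For almost every $\beta$ in a nonempty open set, some positive demand $D$ satisfies
\[
\Gamma_D(\Delta)=\emptyset\ne\SOL\bigl(\MM_D(\Delta),A_D\bigr),\qquad\Delta=(1,0,\dots,0).
\]
\end{proposition}
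\begin{proof}
\emph{Step 1: two Cantor sets.} Let $\theta=2^{-(k+1)}$ and $h(t)=\frac t4\sin\ln(1+t)$. For $j\ge0$ put
\[
\widetilde w_j=(1+j)^{-1},\qquad w_j=\widetilde w_j\,e^{h(\ln(1+j))}.
\]
Since $|h'|\le\frac12$, both sequences decrease from $1$, their consecutive differences are at least a constant times $(1+j)^{-5/2}$, and their consecutive ratios are bounded above and away from zero. The quotient $w_j/\widetilde w_j$ has lower limit $0$ and upper limit $\infty$.

Build a Cantor set in $[0,1]$ whose intervals of level $j$ have length $l_j=2^{-j}w_j$. Each has its two children at its ends, separated by a gap of length $\gamma_j=2^{-j}(w_j-w_{j+1})$. Fix a $C^\infty$ function that is positive on $(0,1)$ and zero elsewhere. On each gap of level $j$, place a rescaled copy with integral $(1-2\theta)\theta^j$. The sum of the copies of level $j$ has $C^{k-1,\alpha}$ norm $O(\theta^j\gamma_j^{-k-\alpha})$, which is summable for $\alpha<1$.

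Let $\psi$ be the primitive of the total sum with $\psi(0)=0$, and extend it outside $[0,1]$ by $-|t|^{k+1}$ and $1+(t-1)^{k+1}$. Then $\psi$ is strictly increasing and $C^{k,\alpha}$ for all $\alpha<1$. Its derivative vanishes on the Cantor set, and it rises by $\theta^j$ over each interval of level $j$. A point $\xi$ of the Cantor set has digits $a_1,a_2,\dots$, where $0$ selects the left child and $1$ the right. We have $\psi(\xi)=(1-\theta)\sum_ja_j\theta^{j-1}$, and
\begin{equation}\label{eq:incr}
a_{j+1}=0\quad\Longrightarrow\quad\psi(\xi+l_{j+1})-\psi(\xi)\le\theta^j,\qquad\psi(\xi+l_j)-\psi(\xi)\ge\theta^{j+1}.
\end{equation}
Define $\widetilde l_j$ and $\widetilde\psi$ from $\widetilde w$ in the same way.

\emph{Step 2: the game.} Take edges $e_i=(v_{i-1},v_i)$ for $i\in[k]$, and $e_0=(v_0,v_k)$. The first OD pair is $(v_0,v_k)$, which has two paths. For $i\ge2$, the $i$-th pair is $(v_{i-1},v_i)$. Up to additive constants, set
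\[
\ell_0(x)=\psi(x-1),\qquad\ell_1(x)=2\widetilde\psi(x-1),\qquad\ell_i(x)=2^i\widetilde\psi(x-3)\quad(i\ge2).
\]
Choose points $\xi_0,\dots,\xi_k$ in the corresponding Cantor sets, with digits $a^i_j$. Put $x_i=1+\xi_i$ for $i\le1$ and $x_i=3+\xi_i$ for $i\ge2$. This edge flow is feasible for the positive demand $D_1=x_0+x_1$, $D_i=x_i-x_1$. The two paths of the first pair have equal cost exactly when
\[
\sum_{j\ge1}\Bigl(1-a^0_j+\sum_{i=1}^k2^ia^i_j\Bigr)\theta^j=b(\beta),
\]
where $b$ is a nonconstant affine function of $\beta_0-\sum_{i\ge1}\beta_i$. The bracket is an arbitrary digit in base $2^{k+1}$. On the open set $\{\beta>0\mid 0<b(\beta)<1\}$ we can thus choose the digits so that $x$ is the edge flow of the unique WE. Then $A_D=0$, and every point of the nonempty set $\MM_D(\Delta)$ solves the VI.

\emph{Step 3: there is no direction.} Suppose that $a^i_{J+1}=a^i_{J+2}=a^i_{J+3}=0$ for all $i$. Add flow $u_J$ to the path $(e_0)$ and flow $\widetilde u_J$ to the path $(e_1,\dots,e_k)$, so that both costs rise by $\theta^{J+1}$. The result is the WE at $D+(u_J+\widetilde u_J)\Delta$. Since $1\le\sum_{i=1}^k2^i<1/\theta$, \eqref{eq:incr} gives
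\[
l_{J+3}\le u_J\le l_J,\qquad\widetilde l_{J+3}\le\widetilde u_J\le\widetilde l_J.
\]
So $u_J/\widetilde u_J$ is within a constant factor of $w_J/\widetilde w_J$. For uniformly distributed $b$ the digits $a^i_j$ are independent fair bits. By the Borel--Cantelli lemma, for almost every $b$ our supposition holds along a sequence of $J$ with $w_J/\widetilde w_J\to0$, and along another with $w_J/\widetilde w_J\to\infty$. The difference quotient of the flow on $e_0$ then has both $0$ and $1$ as cluster points. Hence $\Gamma_D(\Delta)=\emptyset$.
\end{proof}

\section{Breakpoints for perturbed free-flow times}\label{sec:break}

In this section there is one OD pair $(o,d)$, every vertex is reachable from $o$, and $\PP$ contains all simple paths from $o$ to $d$. Each $\ell_e$ is continuous, strictly increasing and unbounded. The \emph{WE-cost} $\lmWE(D)$ is the cost of an active path. A \emph{breakpoint} is a demand $D>0$ at which $\aset_D$ is not locally constant, and $M(\Lambda)$ is the number of breakpoints with $\lmWE(D)\le\Lambda$. For affine costs, the edge flow is affine between breakpoints, and the set of directions of increase changes at each of them~\cite[Corollary 4.4 and Lemma 4.14]{VC}.

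\begin{definition}[Smooth free-flow times]
The free-flow times are \emph{$\phi$-smooth} if they are independent random variables in $[0,1]$ with densities bounded by $\phi\ge1$.
\end{definition}

\begin{theorem}[Upper bounds]\label{thm:upper}
For a game as above with $\phi$-smooth free-flow times, the following hold:
\begin{enumerate}
\item $\E M(\Lambda)\le q\phi\Lambda$ for all $\Lambda>0$;
\item if $\ell_e(x)=\alpha_ex^m$ with a common $m>0$, then $\E M(\Lambda)\le qN\phi\,(1+\ln(\Lambda/N))$ for $\Lambda\ge N$;
\item if all edges are affine, then $\E M(\infty)\le4q^2N^2\phi\ln(10qN)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $N\ge1/c$, $N\le q\le N^2$, $1\le\phi\le2^{cN}$ and $N\le\Lambda\le\infty$. Then some game as above, with at most $N$ vertices, at most $q$ edges, affine costs and $\phi$-smooth free-flow times, satisfies with probability at least $\frac12$
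\[
M(\Lambda)\ge c\,qN\phi\,\min\{1+\ln(\Lambda/N),\;qN\}.
\]
\end{theorem}

If the costs in this section are $C^{1,1}$, Theorems~\ref{thm:main} and~\ref{thm:upper} together give, almost surely, finitely many breakpoints in each bounded range of demands and one VI for the directions at every demand. We now prove Theorem~\ref{thm:upper}. The construction for Theorem~\ref{thm:lower} is in Appendix~\ref{app}.

\subsection{Thresholds and potentials}

We use the cost $\lambda\ge0$ as the parameter. Minimizing $\Phi(Bf)-\lambda\sum_pf_p$ over $f\ge0$ is a coercive and strictly convex problem in the edge flow. It has a unique solution $x(\lambda)$, which is continuous in $(\lambda,\beta)$. The optimality conditions say that all paths cost at least $\lambda$, with equality on those that carry flow. For $D>0$ the WE edge flow is thus $x(\lmWE(D))$. It follows that $\lmWE$ is injective on $(0,\infty)$, and it is continuous by~\eqref{eq:lip}. At parameter $\lambda$, we call a path active if it costs $\lambda$.

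For an edge $e$ that lies on some path, let $x^{-e}(\lambda)$ be the solution when paths through $e$ are forbidden. The \emph{threshold} of $e$ is
\begin{equation}\label{eq:thr}
g_e(\lambda):=\lambda-\min_{p\ni e}\sum_{j\in p\setminus\{e\}}C_j\bigl(x^{-e}_j(\lambda)\bigr).
\end{equation}
It is continuous and does not depend on $\beta_e$. If $\beta_e\ge g_e(\lambda)$, then $x^{-e}(\lambda)$ satisfies the optimality conditions of the full game, and the cheapest path through $e$ costs $\lambda+\beta_e-g_e(\lambda)$. Otherwise $x(\lambda)\ne x^{-e}(\lambda)$, which forces $x_e(\lambda)>0$. Therefore
\begin{equation}\label{eq:act}
e\text{ lies on an active path}\quad\Longleftrightarrow\quad\beta_e\le g_e(\lambda).
\end{equation}

Let $\pi_v$ be the least cost of reaching $v$ from $o$ under $x(\lambda)$, and write $\nabla_j\pi:=\pi_v-\pi_u$ for $j=(u,v)$. If an active path exists, then
\begin{equation}\label{eq:ohm}
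\pi_o=0,\qquad\pi_d=\lambda,\qquad\ell_j(x_j)=(\nabla_j\pi-\beta_j)^+\ \text{ for all }j.
\end{equation}
Call $j$ \emph{tight} if $\nabla_j\pi\ge\beta_j$. A path is active if and only if all its edges are tight. So the edges in~\eqref{eq:act} determine the active set.

For a vector $\xi$ on the edges, $\xi(S)$ denotes its net inflow into a vertex set $S$. We call $\xi$ \emph{balanced} if it is conserved at all vertices other than $o,d$. Then $\xi(S)=0$ whenever $S$ does not separate $o$ from $d$. A \emph{gap} of a vector on the vertices is an open interval between two consecutive values. Its \emph{upper side} is the set of vertices with values above it.

\begin{lemma}[Comparison across a gap]\label{lem:cut}
Let $(\pi,x,\beta)$ and $(\pi',x',\beta')$ satisfy~\eqref{eq:ohm}, for possibly different $\lambda$, with $x$ and $x'$ balanced. Let $S$ be the upper side of a gap of $\pi'-\pi$ that does not separate $o$ from $d$. Suppose that the gap is longer than $|\beta_j-\beta_j'|$ for all edges $j$, except possibly one edge $e$ with $x_e=x'_e$. Then, apart from $e$, no edge that is tight for $\pi$ enters $S$, and no edge that is tight for $\pi'$ leaves $S$.
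\end{lemma}
\begin{proof}
If $j\ne e$ enters $S$, then $\nabla_j\pi'-\beta_j'>\nabla_j\pi-\beta_j$. Hence $x_j'\ge x_j$, strictly if $j$ is tight for $\pi$. If $j\ne e$ leaves $S$, then $x'_j\le x_j$, strictly if $j$ is tight for $\pi'$. Since $(x'-x)(S)=0$, none of these inequalities is strict.
\end{proof}

Let $\Omega_e:=\{\lambda\mid0<g_e(\lambda)<1\}$. In the next two lemmas, the free-flow times other than $\beta_e$ are arbitrary numbers in $[0,1]$.

\begin{lemma}[Speed of a threshold]\label{lem:speed}
The function $g_e$ is $1$-Lipschitz on $\Omega_e$. If $\ell_j(x)=\alpha_jx^m$ for all $j$, then also $|g_e'(\lambda)|\le N/\lambda$ almost everywhere on $\Omega_e$.
\end{lemma}
\begin{proof}
Consider $(\lambda,\beta)$ and $(\lambda',\beta')$ with nonnegative free-flow times, where in both cases the free-flow time of $e$ equals its threshold. Put $\vartheta=\max_{j\ne e}|\beta_j-\beta'_j|$. We claim that
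\begin{equation}\label{eq:thrlip}
|\beta_e-\beta'_e|\le|\lambda-\lambda'|+(N-1)\vartheta.
\end{equation}
In both games $e$ is tight and carries no flow, so $\nabla_e(\pi'-\pi)=\beta'_e-\beta_e$. The gaps of $\pi'-\pi$ that separate $o$ from $d$ have total length $|\lambda-\lambda'|$. If~\eqref{eq:thrlip} fails, some other gap is longer than $\vartheta$ and separates the endpoints of $e$. Let $S$ be its upper side. Each path enters and leaves $S$ equally often. If $e$ enters $S$, an active path through $e$ in the second game leaves $S$ along a tight edge. If $e$ leaves $S$, such a path in the first game enters $S$ along a tight edge. Both contradict Lemma~\ref{lem:cut}.

The case $\vartheta=0$ is the first statement. For a common exponent, scaling $\lambda$ and all free-flow times by $s$ scales the threshold by $s$. Given $\lambda<\lambda'$ in $\Omega_e$, take $s=\lambda/\lambda'$. Then~\eqref{eq:thrlip} gives $|g_e(\lambda)-sg_e(\lambda')|\le(N-1)(1-s)$, and so $|g_e(\lambda)-g_e(\lambda')|\le N(\lambda'-\lambda)/\lambda'$.
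\end{proof}

\subsection{Counting over all demands}

The bound $N/\lambda$ is not integrable at infinity. For affine costs, we show that a threshold can approach this speed on only a few scales of $\lambda$.

\begin{lemma}[Total motion of a threshold]\label{lem:tv}
If all edges are affine, then $\int_{\Omega_e}|g_e'|\le4qN^2\ln(10qN)$.
\end{lemma}
\begin{proof}
Let $c_j=1/\alpha_j$, and let $h$ be the potential $\pi$ of the game with $\beta=0$ at $\lambda=1$. At any $\lambda$, that game has potential $\lambda h$. For each edge $i$, define a vector $\zeta^i$ by $\zeta^i_j=c_j(\nabla_jh)^+$ if $c_j\le c_i$, and $\zeta^i_j=0$ otherwise. Let $Z$ be the set of all numbers $|\nabla_ih|$ and $|\zeta^i(S)|/c_i$, where $S$ is any vertex set. Since $\zeta^i(S)=\sum_{v\in S}\zeta^i(\{v\})$, Lemma~\ref{lem:sums} covers $Z\setminus\{0\}$ by at most $2qN$ intervals $[a/(5N),a]$. We will show that for almost every $\lambda\in\Omega_e$ there is a $z\in Z$ with
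\begin{equation}\label{eq:z}
|g_e'(\lambda)|\le2qNz,\qquad z\le3qN/\lambda.
\end{equation}
This suffices. By~\eqref{eq:z} and Lemma~\ref{lem:speed}, the $\lambda$ with $z\in[a/(5N),a]$ contribute at most
\[
\int_0^{15qN^2/a}\min\{2qNa,N/\lambda\}\,d\lambda=N\bigl(1+\ln(30q^2N^2)\bigr)\le2N\ln(10qN).
\]

\emph{Step 1: one affine piece.} The flow $x^{-e}(\lambda)$ is a weighted projection, onto a polyhedral cone, of a point that is affine in $\lambda$. Up to finitely many points, $\Omega_e$ thus splits into intervals on which $x^{-e}$ is affine with constant support and one path $p$ attains the minimum in~\eqref{eq:thr}. Fix such an interval. Let $H$ be the union of that support with $p\setminus\{e\}$, and let $W$ be the set of endpoints of $H\cup\{e\}$. Ignoring directions, $H$ joins each vertex of $W$ to $o$ or to $d$.

Let $\pi$ be the potential at $\lambda$ when $\beta_e$ is set to $g_e(\lambda)$. All edges of $H\cup\{e\}$ lie on active paths, and their costs are affine in $\lambda$. Hence $\pi=\lambda\widehat h+\rho$ on $W$, for fixed vectors $\widehat h$ and $\rho$ with $\rho_o=\rho_d=0$. Moreover $g'_e=\nabla_e\widehat h$. By~\eqref{eq:ohm}, the vectors $(c_j\nabla_j\widehat h)_{j\in H}$ and $(c_j(\nabla_j\rho-\beta_j))_{j\in H}$, extended by zero, are balanced. If $\rho$ had a gap longer than $1$, some edge of $H$ would cross it, and the second vector would have positive net inflow into the upper side. Thus $\osc\rho\le N-1$.

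\emph{Step 2: comparison with $h$.} No gap of $\pi-\lambda h$ separates $o$ from $d$. By Lemma~\ref{lem:cut}, no active path of either game crosses a gap longer than $1$. So $\pi-\lambda h$ has oscillation at most $N-1$ on the vertices of these paths. They include $W$ and the endpoints of every edge with $\nabla_jh>0$. For $\delta:=\widehat h-h$ on $W$, we obtain
\[
\omega:=\osc\delta\le2N/\lambda.
\]
Call $j$ \emph{mismatched} if $j\in H$ and $\nabla_jh<0$, or if $j\notin H$ and $\nabla_jh>0$. In the first case $\nabla_j\pi\ge0$, and in the second $\nabla_j\pi\le1$. Also $0<\nabla_e\pi<1$. The largest value $\mu$ of $|\nabla_jh|$ over the mismatched edges and $e$ therefore satisfies $\mu\le N/\lambda$. We have $\mu\in Z$ and $|g'_e|\le\mu+\omega$. If $\omega=0$, then~\eqref{eq:z} holds with $z=\mu$.

\emph{Step 3: the longest gap.} Let $\omega>0$, and let $S\subseteq W$ be the upper side of a longest gap of $\delta$. It does not separate $o$ from $d$, as $\delta_o=\delta_d=0$. Among the edges of $H$ that cross $S$, let $i$ have the largest $c_i$. Define $\zeta_j=c_j\nabla_jh$ on $H$ and $\zeta_j=0$ elsewhere. Because $(c_j\nabla_j\widehat h)_{j\in H}$ is balanced, $-\zeta(S)$ is the sum of $c_j|\nabla_j\delta|$ over the crossing edges of $H$. Hence
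\[
\omega/(N-1)\le|\zeta(S)|/c_i\le q\omega.
\]
On a crossing edge with $c_j>c_i$, both $\zeta$ and $\zeta^i$ vanish. On any other crossing edge they differ only if it is mismatched, and then by at most $c_i\mu$. So $|\zeta(S)-\zeta^i(S)|\le qc_i\mu$. Put $z=\max\{\mu,|\zeta^i(S)|/c_i\}\in Z$. Then $z\le q\omega+q\mu\le3qN/\lambda$, and $|g_e'|\le\mu+\omega\le z+(N-1)(q+1)z\le2qNz$. This is~\eqref{eq:z}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By~\eqref{eq:act} and continuity, at each breakpoint $D$ some edge satisfies $g_e(\lmWE(D))=\beta_e$. Fix $e$ and condition on the other free-flow times. By the area formula for Lipschitz functions, the expected number of solutions $\lambda\le\Lambda$ of $g_e(\lambda)=\beta_e$ is at most
\[
\phi\int_0^1\#\{\lambda\le\Lambda\mid g_e(\lambda)=b\}\,db=\phi\int_{\Omega_e\cap(0,\Lambda]}|g_e'|.
\]
Sum over $e$, and apply Lemma~\ref{lem:speed} for the first two claims and Lemma~\ref{lem:tv} for the third.
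\end{proof}

\section{Conclusion}

For $k$ OD pairs and non-decreasing costs of class $C^{k,1}$, a single linear VI gives the directions of increase at every demand, for almost all free-flow times on the non-affine edges. The same statement is false for $C^{k,\alpha}$ with $\alpha<1$. For one OD pair, affine costs with positive slopes and $\phi$-smooth free-flow times, the worst-case expected number of breakpoints has order between $q^2N^2\phi$ and $q^2N^2\phi\log q$, in the range of Theorem~\ref{thm:lower}. We have not closed this logarithmic gap. The networks that attain the lower bound have slopes of very different magnitudes, so road networks may have far fewer breakpoints.

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app}

By~\eqref{eq:ohm}, an affine edge acts as a diode in series with a resistor of \emph{conductance} $1/\alpha_e$. We use the classical diode circuits for minimum and maximum to build a binary counter driven by $\lambda$. Its last digit makes a potential difference oscillate. Rectifiers then double the number of oscillations repeatedly, in the spirit of~\cite{Za,BCMRR}. Finally, many parallel edges switch during each oscillation.

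\paragraph{Step 1: conventions.}
Let $\sigma=1/\phi$ and $K=401$. Let $L'\le L$ be powers of two, with $L$ large and $\phi\le2^L$, and let $r\ge1$ be an integer with $2^r\le L^2L'$. For $0\le m<2^r$ with binary digits $m_0,\dots,m_{r-1}$, put
\[
\lambda_m=100L\prod_iK^{n_im_i},\qquad n_i=2^{i+1}-1.
\]
Since $n_j-\sum_{i<j}n_i=j+1$, the $\lambda_m$ increase with $m$. We consider only $\lambda_0\le\lambda\le\bar\lambda:=\lambda_{2^r-1}$, and note that $\bar\lambda\le100LK^{2^{r+1}}$. The \emph{height} of a vertex is $t_v:=\pi_v-\lambda/2$. Free-flow times are uniform on $[0,\sigma]$ unless stated otherwise.

The network is a sequence of gadgets, each of which adds vertices and edges. We specify nominal conductances, and multiply those of the $i$-th gadget by $\tau^i$. Measured in units of $\tau^i$, the flow on an edge $(u,v)$ of that gadget with nominal conductance $\gamma$ is $\gamma(t_v-t_u-\beta)^+$. This is at most $\gamma\lambda$, because a used edge costs at most $\lambda$. For small $\tau>0$, later gadgets therefore have little effect on earlier ones:
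\begin{quote}
(P1) At each vertex created by a gadget, the inflow and outflow on the edges of that gadget differ by at most $\frac14$.
\end{quote}
Some edges will be called \emph{stiff}. Each of them enters a vertex of its gadget whose outgoing edges in the gadget are not stiff, or leaves one whose incoming edges in the gadget are not stiff. By (P1), its flow has a bound independent of its own conductance. Choosing that conductance large, and then $\tau$ small, we get with $\eta=\sigma/L$:
\begin{quote}
(P2) A stiff edge $(u,v)$ satisfies $t_v\le t_u+\beta+\eta\le t_u+2$.
\end{quote}
These choices do not depend on the realized free-flow times. The \emph{mirror image} of a gadget reverses its edges and exchanges $o$ and $d$. Our arguments use only~\eqref{eq:ohm}, (P1) and (P2), so they apply to mirror images with all heights negated.

\paragraph{Step 2: minimum and maximum.}
The first gadget has a vertex $v_*$ and edges $(o,v_*)$, $(v_*,d)$ of conductance $1$. By (P1), $|t_{v_*}|\le1$. In particular, the demand is positive for all $\lambda\ge\lambda_0$.

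A \emph{min gadget} has one or two inputs $u_i$, a new vertex $w$, stiff edges $(u_i,w)$ with free-flow times $b_i$, and an edge $(w,d)$ of conductance $1$. With $\bar t=\min_i(t_{u_i}+b_i)$, we have
\begin{equation}\label{eq:min}
\min\{\bar t,\lambda/2-2\}\le t_w\le\bar t+\eta.
\end{equation}
The upper bound is (P2). If the lower bound failed, $w$ would have no inflow and an outflow above $1$. A \emph{max gadget} is the mirror image.

Attach to $v_*$ a chain of $4L$ one-input min gadgets, with the $b_i$ uniform on $[0,1]$, and call its last vertex $\top$. A mirrored chain ends in $\bot$. By Chebyshev's inequality, with probability at least $\frac34$ both sums of the $b_i$ exceed $L+1$. We work on this event, so that $t_\top$ and $-t_\bot$ lie in $[L,5L]$.

A vertex is a \emph{signal} for a property of $m$, with \emph{margin} $s\le L$, if at each $\lambda_m$ its height is at least $s$ when the property holds and at most $-s$ when it does not. By~\eqref{eq:min}, min and max gadgets form conjunctions and disjunctions, at a loss of $2$ in the margin.

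\paragraph{Step 3: the counter.}
For $j=r-1,\dots,0$ we construct signals for $m_j=0$ and for $m_j=1$. Suppose this is done for the $p=r-1-j$ higher digits. Split them into three groups. The third receives $\min\{\lfloor p/3\rfloor,\log_2L'\}$ digits, and the others are divided evenly between the first two. Let $a,b,c$ range over the possible values of the three groups, where an empty group has one value.

For each group, a binary tree of min gadgets rooted at $\top$, in which each vertex combines its parent with one digit signal, gives a signal for each value of the group. These signals have height at most $6L$. Mirrored trees rooted at $\bot$ give their negations. The margin drops by at most $2r$, to some value $s$. Let $P_a$ signal that the first group does \emph{not} have value $a$. Let $Q_b$ and $R_c$ signal that the second and third groups have the values $b$ and $c$.

Add a gadget with vertices $w$, $y_a$, $z_b$ and the following edges, for all $a,b,c$:
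\begin{itemize}
\item stiff edges $(y_a,w)$, $(y_a,P_a)$, $(w,z_b)$ and $(Q_b,z_b)$;
\item $(o,y_a)$, with conductance $\gamma_a=K^{-n_j}\prod_iK^{-n_ia_i}$;
\item $(z_b,R_c)$, with conductance $\gamma_{bc}=\prod_iK^{n_ib_i}\prod_iK^{n_ic_i}\ge1$.
\end{itemize}
Each product runs over the digits of the respective group. Fix $\lambda=\lambda_m$, and let $a,b,c$ now be the values of the groups in $m$. With $\mu_j=100LK^{-(j+1)}$, we have
\[
\gamma_a\lambda\le\mu_j\gamma_{bc}\ \text{ if }m_j=0,\qquad\gamma_a\lambda\ge100L\gamma_{bc}\ \text{ if }m_j=1.
\]

\emph{If $m_j=0$, then $t_w\ge s-\mu_j-4$.} Suppose not. For $a'\ne a$, (P2) gives $t_{y_{a'}}\ge s-2>t_w$, so $(y_{a'},w)$ carries no flow. The inflow of $w$ is thus at most $\gamma_a\lambda+\frac14\le\mu_j\gamma_{bc}+\frac14$. Also $t_{z_b}\le t_w+2<s-\mu_j-2$. So $(Q_b,z_b)$ carries no flow, while $(z_b,R_c)$ carries at least $(\mu_j+1)\gamma_{bc}$. The outflow of $w$ is then at least $(\mu_j+1)\gamma_{bc}-\frac14$, contradicting (P1).

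\emph{If $m_j=1$, then $t_w\le-s+2$.} Suppose not. For $b'\ne b$, (P2) gives $t_{z_{b'}}\le-s+2<t_w$, so $(w,z_{b'})$ carries no flow. If $(w,z_b)$ carries flow, then $t_{z_b}>-s$. In that case $z_b$ sends flow only to $R_c$, and at most $7L\gamma_{bc}$. The outflow of $w$ is thus at most $7L\gamma_{bc}+\frac14$. Also $t_{y_a}\ge t_w-2>-s$. So $(y_a,P_a)$ carries no flow, while $(o,y_a)$ carries at least $\gamma_a(\lambda/2-L-1)\ge\gamma_a\lambda/4\ge25L\gamma_{bc}$. The inflow of $w$ is then at least $25L\gamma_{bc}-\frac14$, contradicting (P1).

Hence $w$ signals $m_j=0$. The mirror image, fed with the negated inputs, signals $m_j=1$. Starting from $L$, the margin loses in total at most $\sum_j\mu_j+r(2r+4)\le L/4+r(2r+4)\le L/2$, as $r\le3\log_2L$.

Each group has $O(\nu_p)$ values, where $\nu_p=2^{p/3}+\sqrt{2^p/L'}$, and the third has at most $L'$. So this digit uses $O(\nu_p)$ vertices and $O(\nu_pL')$ edges. Since $2^r\le L^2L'\le L^3$, we have $\sum_{p<r}\nu_p=O(L)$.

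\paragraph{Step 4: doubling.}
A \emph{sweep of size $R$} for a pair of vertices $(U,V)$ is a closed interval of $\lambda$ on which $t_U-t_V$ stays in $[0,R]$, and takes the values $0$ and $R$ at the two ends, in either order. Heights are continuous in $\lambda$. Any interval on which $t_U-t_V$ takes a value at most $0$ and a value at least $R$ thus contains a sweep. All sweeps counted below have disjoint interiors.

Let $\rho_i=2^i-\lceil2^{3i/4}\rceil$, and let $I$ be the largest integer with $\sigma2^I\le L/4$. For large $L$ we have $I\ge16$. The signal for $m_0=0$, paired with $v_*$, has $2^r-1$ sweeps of size $\sigma\rho_I$. For $i=I,\dots,17$, we turn each sweep of size $\sigma\rho_i$ of the current pair $(U,V)$ into two sweeps of size $\sigma\rho_{i-1}$ of a new pair.

Attach to $V$ a chain of $k_i=\lceil\sigma\rho_i\rceil$ one-input min gadgets, ending in $V'$. The free-flow times of their stiff edges are uniform on the interval of length $\sigma$ with center $\sigma\rho_i/(2k_i)\in[\sigma/2,1/2]$. Their sum $s_i$ has mean $\sigma\rho_i/2$ and variance at most $2^i\sigma^2/12$. By Chebyshev's inequality, the bounds
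\[
|s_i-\sigma\rho_i/2|\le\sigma2^{3i/4}/12\qquad(17\le i\le I)
\]
all hold, except with probability at most $\sum_{i\ge17}12\cdot2^{-i/2}<\frac14$. We work on this event too. The new pair $(U^+,V^+)$ consists of the outputs of a max gadget and a min gadget, both with inputs $U$ and $V'$.

Since $I\le2L$, all these stages together use at most $L/2+3I\le7L$ gadgets. On the initial sweeps, their heights are therefore at most $15L$ in absolute value, by induction, and the term $\lambda/2-2$ in~\eqref{eq:min} plays no role. We obtain $s_i\le t_{V'}-t_V\le s_i+k_i\eta$ and
\[
|t_U-t_{V'}|-2\sigma-2\eta\le t_{U^+}-t_{V^+}\le|t_U-t_{V'}|.
\]
As $(k_i+2)\eta\le\sigma$, at both ends of a sweep of $(U,V)$ we have
\[
t_{U^+}-t_{V^+}\ge\sigma\bigl(\rho_i/2-2^{3i/4}/12-3\bigr)\ge\sigma\rho_{i-1}.
\]
The last inequality uses $2^{-3/4}-\frac12-\frac1{12}>\frac1{100}$ and $i\ge17$. Inside the sweep, $t_U-t_{V'}$ changes sign, and where it vanishes $t_{U^+}-t_{V^+}\le0$. This gives the two new sweeps. The final pair has $(2^r-1)2^{I-16}\ge2^{r-20}L\phi$ sweeps of size $\sigma\rho_{16}>\sigma$.

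\paragraph{Step 5: counting.}
The last gadget consists of $\lfloor q/2\rfloor$ parallel edges from $V$ to $U$, where $(U,V)$ is the final pair. Such an edge $e$ carries flow if and only if $t_U-t_V>\beta_e$. Inside each sweep there is thus a point with $t_U-t_V=\beta_e$ at which the flow on $e$ is zero but not locally zero. Edge flows are nonnegative and affine between breakpoints, so this point corresponds to a breakpoint. The $\beta_e$ are almost surely distinct, so different edges give different breakpoints. With probability at least $\frac12$, we conclude that
\[
M(\bar\lambda)\ge\lfloor q/2\rfloor\,2^{r-20}L\phi.
\]

It remains to choose the parameters. For an absolute constant $C_1\ge100K^4$, the other gadgets have at most $C_1L$ vertices and $C_1LL'$ edges. Let $L$ and $L'$ be the largest powers of two with $L\le N/(2C_1)$ and $L'\le\min\{L,q/N\}$. The network then has at most $N$ vertices and $q$ edges. For a small enough constant $c$, the hypotheses ensure that $L$ is large and $\phi\le2^L$. Let $r$ be maximal subject to $2^r\le L^2L'$ and $100LK^{2^{r+1}}\le\Lambda$. The value $r=1$ qualifies, because $\Lambda\ge N$. Since $q\le N^2$, we have $L^2L'=\Omega(qN)$, and maximality gives $2^r=\Omega(\min\{qN,1+\ln(\Lambda/N)\})$. As $L=\Omega(N)$ and $\bar\lambda\le\Lambda$, the theorem follows. \qed

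\end{document}
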